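# Grokking as a Discontinuous Phase Transition in a Three Layer Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking has been described as a first order phase transition of the Bayesian posterior. In the two-layer theory behind that description, the state of individual neurons jumps, but the error falls continuously and the train-test gap is neglected. We solve a network with two trained nonlinear hidden layers of width $N$, on $n$ samples at fixed noise, and prove that its test error itself jumps. The first layer has unit-norm weights and a quadratic activation. The second has Gaussian weights and a smooth saturating activation such as erf. The teacher is an odd nonlinear function of the inner product of two orthogonal $r$-dimensional projections of a spherical input in dimension $d$. For $r\to\infty$ and $rd^{2+\varepsilon}\le n\le d^{3-\varepsilon}/r$, the free energy and the learning curve reduce exactly to an action in one variable. Below a sharp threshold $n_c\propto(N^2rd)^{1/3}$, the network does no better on new inputs than a quadratic polynomial. At $n_c$ the first layer aligns with the teacher and the test error drops by a finite amount. The new part of the predictor appears at exactly half of its least-squares amplitude.

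## 1 Introduction

A network that groks passes abruptly from memorizing its data to generalizing, as training time or sample size grows [1]. Rubin, Seroussi and Ringel [2] proposed that this is a first order phase transition of the equilibrium distribution of the weights. In their mean-field analysis of two-layer networks, the action of a single neuron develops a second minimum aligned with the teacher. Beyond the transition some neurons, called droplets, occupy it.

That picture leaves the abruptness of generalization unexplained. The fraction of droplets grows from zero, so the error has a kink and no jump. The calculation also replaces the training set by the population, which removes memorization. Finally, it treats one hidden layer, and its extension to deeper networks is left as a conjecture.

Here we show that a second hidden layer can make generalization discontinuous. Droplets in the first layer make a feature of the teacher cheap for the second layer, and droplets in the second layer apply a nonlinearity to it. Neither population lowers the error enough to form alone, so both must appear together in a finite amount.

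For the model of Section 2, in the range of sample sizes given in the abstract, we prove the following.

- The free energy of the finite-width, finite-data posterior converges to the minimum of an explicit action in one order parameter.
- Whenever the minimizer is unique, it determines the predictor and the training and test errors. At small noise the training error is small on both sides of the transition.
- The order parameter and the test error jump at $n_c=C(N^2rd)^{1/3}$, with $C$ given by a variational formula.
- The jump obeys a half-amplitude law that does not depend on the link function, the second activation or the noise.

**Prior works.** Discontinuous learning curves are known for single-layer models [3, 4]. For deep nonlinear Bayesian networks, rigorous results include reductions to linear models [5] and large deviation principles on a fixed dataset [6]. Specialization in deep networks has been studied with the replica method [7]. Closest to us, Rubin, Davidovich and Ringel [8] compare the costs of specialization patterns in two- and three-layer networks by heuristic scaling arguments. They also conjecture that an effective ridge replaces the noise when the noise is small. Baglioni et al. [9] give a replica theory of first order condensation of finitely many units in one hidden layer, and leave deep networks open. The droplet picture and the cost accounting below come from [2, 8].

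Ziyin and Ueda [10] found that depth makes weight-decay transitions first order in linear networks. The concavity responsible for that also drives our result. Teachers like ours appear in depth separation [11] and in the analysis of layerwise training algorithms [12, 13], whose sample bounds we do not aim to improve. To our knowledge, this is the first proof of a discontinuous learning curve for the posterior of a network with two trained nonlinear hidden layers of diverging width.

## 2 Model

### 2.1 Hierarchical teacher

Inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$. Let $A$ be a symmetric matrix with $r$ eigenvalues $+1$, $r$ eigenvalues $-1$, and all others zero. The labels are

$$y(x)=F(p(x)),\qquad p(x)=\frac{x^\top Ax}{2\sqrt r}.$$

In suitable coordinates $p=z'\cdot z''/\sqrt r$, where $z'$ and $z''$ are disjoint blocks of $r$ coordinates. The link $F$ is fixed, odd, continuous, of polynomial growth, and not linear. The cubic link of [2] is an example.

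### 2.2 Student and training

The student is fully connected and has no knowledge of $A$:

$$f(x)=\sum_{k=1}^N a_k\,\phi\big(b_k+h_k(x)\big),\qquad h_k(x)=\sum_{i=1}^N U_{ki}\big((w_i\cdot x)^2-1\big).$$

The activation $\phi$ is nonconstant, smooth and bounded, has bounded derivatives, and satisfies $\phi'(\pm\infty)=0$. Under the prior all weights are independent. Each $w_i$ is uniform on the unit sphere, $U_{ki}\sim\mathcal N(0,1/(2N))$, $b_k\sim\mathcal N(0,1)$ and $a_k\sim\mathcal N(0,1/N)$. Write $W=(w_i)$.

We study the posterior for a Gaussian likelihood with fixed variance $\sigma^2>0$, which is the equilibrium law of Langevin training. For hidden weights $(W,U,b)$ drawn from the posterior, $\hat f$ denotes the conditional posterior mean of $f$ over the readout $a$.

### 2.3 Derivation overview

This paragraph is heuristic; the proofs are in the Supplementary Material. Let $\lambda$ be the prior variance of a second-layer preactivation along $p$, given $W$. A first-layer droplet costs order $d$ in log-probability and adds order $1/(Nr)$ to $\lambda$. Producing $\lambda$ therefore costs order $Nrd\lambda$. A second-layer droplet then costs order $1/\lambda$, and $M$ of them produce an output of amplitude $a$ at a readout cost $Na^2/M$. The total is

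$$\min_{\lambda,M}\Big\{Nrd\lambda+\frac M\lambda+\frac{Na^2}M\Big\}\asymp (N^2rd)^{1/3}\,|a|^{2/3}.$$

The likelihood gains order $n|a|$. Small amplitudes are never favorable, so the output must jump.

## 3 Results

**Scaling setup and effective interaction.** Let

$$\kappa=\max_{0<y<1}\frac{y^2}{-\log(1-y)}\approx0.407,$$

attained at $y_*\approx0.715$. Fix $\varepsilon>0$ and let $d\to\infty$ with

$$r\to\infty,\qquad rd^{2+\varepsilon}\le n\le \frac{d^{3-\varepsilon}}r,\qquad \frac{\kappa n^3}{N^2rd}\to u\in(0,\infty).\tag{1}$$

For $r=d^c$ with $0<c<1/2$, this covers widths $N=d^a$ with $5/2+c<a<4-2c$. The order parameter is

$$\Phi(W)=\frac d{2\kappa n}\sum_{i=1}^N(w_i^\top Aw_i)^2 .$$

Let $\xi$ be standard normal. Inner products of scalar functions are taken in $L^2(\xi)$, and $f_\perp$ is $f$ minus its projection on affine functions. Put $\phi_q(s)=\mathbb E\phi(s+\sqrt q\,\xi)$. The effective ridge is

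$$\gamma=\sigma^2+\gamma_0,\qquad \gamma_0=\mathbb E\big[\phi(b+\xi)^2-\phi_1(b)^2-\phi_1'(b)^2\big]>0,$$

where $b$ is an independent standard normal. Define

$$\|f\|_{\mathcal B}=\inf\Big\{\sum_j|a_jv_j|:\ f(\xi)=\text{affine}+\sum_ja_j\phi_1(v_j\xi+b_j)\Big\}$$

over finite sums. For $\rho=\rho_\perp$, the dual norm is

$$\|\rho\|_\circ=\sup_{v\ne0,\,b}\frac{|\langle\rho,\phi_1(v\,\cdot+b)\rangle|}{|v|}\le\|\phi'\|_\infty\|\rho\|.$$

Let $\mathcal D(\rho)=\langle\rho,F\rangle-\frac\gamma2\|\rho\|^2$. For $s\ge0$, let $\rho_s$ be its unique maximizer subject to $\rho=\rho_\perp$ and $s\|\rho\|_\circ^2\le1$. Set

$$\mathcal E(s)=\mathcal D(\rho_s),\qquad \mathcal S(\Phi)=\Phi+\mathcal E(u\Phi)\quad(\Phi\ge0).$$

For $s>0$, Fenchel duality gives the first identity below, and minimizing over $\Phi$ gives the second:

$$\mathcal E(s)=\inf_f\Big\{\frac{\|F-f\|^2}{2\gamma}+\frac{\|f\|_{\mathcal B}}{\sqrt s}\Big\},\qquad 
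\min\mathcal S=\inf_f\Big\{\frac{\|F-f\|^2}{2\gamma}+3\Big(\frac{\|f\|_{\mathcal B}^2}{4u}\Big)^{1/3}\Big\}.\tag{2}$$

The four claims below are theorems under the assumptions of Section 2 and (1).

**Claim I. Exact free energy.** The marginal likelihood satisfies, in probability,

$$-\frac1n\log P(y\mid x_1,\dots,x_n)\to\frac12\log(2\pi\gamma)+\min\mathcal S .$$

**Claim II. A single order parameter.** Under the posterior, the distance from $\Phi(W)$ to the set of minimizers of $\mathcal S$ tends to zero in probability.

**Claim III. Exact learning curve.** Suppose $\mathcal S$ has a unique minimizer $\Phi_*$. Put $\rho_*=\rho_{u\Phi_*}$ and $f_*=F-\gamma\rho_*$. For a fresh input $x$, in probability,

$$\hat f(x)-f_*(p(x))\to0,\qquad \frac1n\sum_{\mu\le n}\big(\hat f(x_\mu)-y(x_\mu)\big)^2\to\sigma^4\|\rho_*\|^2 .$$

By the test error we mean the resulting limit

$$e_{\rm test}=\lim_{M\to\infty}\lim_{d\to\infty}\mathbb E\min\{(\hat f(x)-y(x))^2,M\}=\gamma^2\|\rho_*\|^2.$$

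The training error is thus $(\sigma^2/\gamma)^2e_{\rm test}$. The factor vanishes as $\sigma\to0$, since $\gamma\ge\gamma_0$.

**Claim IV. Discontinuous transition.** Let

$$u_c=32\gamma^3\inf_{f:\,\langle F,f_\perp\rangle\ne0}\frac{\|f\|_{\mathcal B}^2\,\|f_\perp\|^2}{\langle F,f_\perp\rangle^4}.$$

Then $0<u_c<\infty$, and the minimizer of $\mathcal S$ is unique for all but countably many $u$. Moreover:

1. For $u<u_c$ the unique minimizer is $\Phi_*=0$, and $e_{\rm test}=\|F_\perp\|^2$.
2. For $u>u_c$ every minimizer satisfies $\Phi_*\ge\gamma^2/(u\|F_\perp\|_\circ^2)$ and $\gamma^2\|\rho_*\|^2\le\|F_\perp\|^2-\Delta$. Here $\Delta>0$ depends only on $F$ and $\phi$.
3. As $u\downarrow u_c$, the ratio $\|(f_*)_\perp\|^2/\langle F,(f_*)_\perp\rangle$ tends to $1/2$.
4. As $u\to\infty$, $\gamma^2\|\rho_*\|^2\to0$.

The test error therefore drops by at least $\Delta$ at

$$n_c=(u_cN^2rd/\kappa)^{1/3}.$$

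By item 3, the newly learned function would have to be doubled to fit the teacher best. Throughout (1), regression with a rotation-invariant kernel does no better than a quadratic polynomial [14], whose limiting error is $\|F_\perp\|^2$.

## 4 Discussion

In this model the equilibrium network shows both signatures of grokking as a function of sample size. At small noise it fits the training set before it generalizes, and generalization then arrives as a jump. For fixed $\Phi$ the problem in (2) is convex and its solution varies continuously. The discontinuity comes from optimizing over the first layer as well.

The proof uses the quadratic first activation, the unit-norm constraint, the flat spectrum of $A$ and the range (1). It says nothing about the time needed to reach equilibrium. The count in Section 2.3 suggests that $L$ cooperating layers have a cost proportional to $|a|^{2/(L+1)}$, and hence a jump to the fraction $1-1/L$ of the least-squares amplitude. We have proved only the case $L=2$.

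# Supplementary Material

## A Notation and properties of the data

Put $t=\sqrt{n/(rd)}$ and $\delta=1/(dt)$. By (1),

$$N\asymp nt,\quad \delta\asymp\frac n{Nd},\quad n\delta=rt,\quad t\ge\sqrt d,\quad \frac{rt}d=\frac n{d^2t}\le d^{-\varepsilon/2},\quad r^2\le d^{1-2\varepsilon}.\tag{3}$$

We append $n$ independent test inputs and extend vectors on the training set by zero. Matrix norms are Frobenius unless marked otherwise.

Let $\mathbb S$ be the space of traceless symmetric matrices. Let $\mathcal P=\{c+x^\top Bx:B\in\mathbb S\}$, with norm $(c^2+\|B\|^2)^{1/2}$. We identify functions with their vectors of values. A vector is *balanced* if it is orthogonal to $\mathcal P$. A *test function* is an odd $\rho\in C_c^\infty(\mathbb R)$ with $\rho=\rho_\perp$.

Given $W$, the second-layer neurons are independent under the prior, and each has

$$h(x)=x^\top Bx,\qquad B\sim\mathcal N(0,\Sigma),\qquad \Sigma=\frac1{2N}\sum_i\omega_i\otimes\omega_i,\qquad \omega_i=w_iw_i^\top-I/d .$$

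Let $K$ be the covariance of $h$ on the $2n$ inputs. Let $\Psi$ be the second moment matrix of the activation vector $\boldsymbol\phi=\phi(b+h)$. Write $K_0,\Psi_0$ for these matrices at $\Sigma_0=\mathbb E\Sigma=\mathrm{Id}/(d(d+2))$. The diagonal of $K_0$ equals $q=(d-1)/(d+2)$.

Put $c_0=\mathbb E\phi_q(b)^2$ and $c_1=\mathbb E\phi_q'(b)^2$, which have positive limits. Finally, let

$$\mathcal H=\Big\{\frac{\phi_q(b+x^\top Bx)-\phi_q(b)}{\|B\|}:\ B\in\mathbb S\setminus\{0\},\ |b|,\|B\|\le d^{10}\Big\}.$$

We use the following symmetry fact. Suppose the law of $z$ is invariant under all orthogonal $O$ with $OAO^\top=\pm A$. Then, for odd $g$,

$$\mathbb Eg(z^\top Az)=0,\qquad \mathbb E[g(z^\top Az)zz^\top]\in\mathbb RA.\tag{4}$$

**Lemma 1.** Fix finitely many test functions $\rho$. With probability tending to one:

(a) On each half of the data, $\sum\pi(x_\mu)^2\asymp n\|\pi\|^2$ and $\sum|\pi(x_\mu)|\asymp n\|\pi\|$ for all $\pi\in\mathcal P$. Hence $\|K_0\|_{\rm op}\lesssim n/d^2$ and $\|K_0\|\lesssim n/d$.

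(b) The off-diagonal entries of $K_0$ are $O(\log d/d)$, and $|Ax_\mu|^2\lesssim r\log d$ for all $\mu$.

(c) In operator norm, $\Psi_0-c_0\mathbf{11}^\top-c_1K_0=\gamma_0I+P_0+o(1)$, where $P_0\succeq0$ has range in $\mathcal P$.

(d) Uniformly over $\psi\in\mathcal H$, the training average of $\rho(p)\psi$ is within $o(r^{-1/2})$ of its expectation.

(e) Some balanced $\tau$, supported on the training set, satisfies $\max_{\mu\le n}|\tau_\mu-\rho(p(x_\mu))|=o(r^{-1/2})$.

In addition, $\mathcal H$ and the unit ball of $\mathcal P$ have Rademacher complexity $o(r^{-1/2})$.

*Proof.* Elements of $\mathcal H$ and unit elements of $\mathcal P$ have bounded subexponential norm. Both classes have uniform $d^{-2}$-nets of size $e^{Cd^2\log d}$. Bernstein's inequality gives uniform deviations of size $O(d\sqrt{\log d/n})=o(r^{-1/2})$. This proves (d) and the Rademacher bounds. It also proves the second part of (a), since $\mathbb E|\pi|\asymp\|\pi\|$. The first part of (a) is the matrix Chernoff bound, and (b) is a union bound.

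For (c), let $G_j$ be the Gram matrix of the degree-$j$ Gegenbauer polynomial, normalized to have unit diagonal. Then $K_0=qG_2$. The entrywise square of $G_2$ is a convex combination of $\mathbf{11}^\top$, $G_2$ and $G_4$, with weight $1-O(1/d)$ on $G_4$. Proposition 3 of [14] implies $\mathbb E\|G_j-I\|_{\rm op}\to0$ for at most $d^{j-c}$ independent spherical points, for any fixed $c>0$. Apply it with $j=4$, and expand the entries of $\Psi_0$ to second order in those of $K_0$. The coefficients are nonnegative, and the off-diagonal remainder has row sums $O(n\log^3d/d^3)=o(1)$.

For (e), first take Gaussian inputs. Then $p=R\xi$ with $R^2=|z'|^2/r$ independent of $\xi$. The function $R^2\mapsto\mathbb E_\xi[R\xi\rho(R\xi)]$ has bounded second derivative and vanishes at $1$. Hence $\mathbb E[p\rho(p)]=O(1/r)$. Normalizing the input to the sphere changes this by $O(d^{-1/2})$. By (4) and a variance bound, for all $\pi\in\mathcal P$,

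$$\Big|\sum_{\mu\le n}\rho(p(x_\mu))\pi(x_\mu)\Big|\le o(r^{-1/2})\,n\|\pi\|\le o(r^{-1/2})\sum_{\mu\le n}|\pi(x_\mu)|.$$

By Hahn–Banach, this functional on $\mathcal P$ is represented by a vector of supremum norm $o(r^{-1/2})$. Subtract that vector from $(\rho(p(x_\mu)))_{\mu\le n}$. ∎

From now on the data satisfy Lemma 1, the bound $\|G_4\|_{\rm op}\le2$, and the laws of large numbers for the finitely many functions of $p$ that we use. Probabilities refer to the prior unless stated otherwise.

## B The first layer

**Lemma 2.** For every $T$ there is $C$ such that, for large $d$, with probability at least $1-e^{-Tn}$,

$$\sum_j\big(\sqrt{\lambda_j(\Sigma)}-2/d\big)_+^2\le C\delta,\qquad \|\Sigma-\Sigma_0\|\le C(N^{-1/2}+\delta),\qquad \sum_\mu|K_{\mu\mu}-q|\le C\sqrt n\,d^{-\varepsilon/4}.$$

Here $\lambda_j$ denotes eigenvalues. We call such $W$ *regular*. Regularity implies $\|\Sigma\|_{\rm op}\lesssim\delta$.

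*Proof.* A $1$-Lipschitz function of $W$ deviates from its median by $s$ with probability at most $Ce^{-cds^2}$. Write $\Sigma=\Omega\Omega^\top$, where $\Omega$ has columns $\omega_i/\sqrt{2N}$.

The first sum is the squared distance from $\Omega$ to the operator norm ball of radius $2/d$. That distance is $C/\sqrt N$-Lipschitz. By the matrix Chernoff bound it vanishes with probability tending to one. The first estimate follows.

On the set where the first estimate holds, $\|\Sigma-\Sigma_0\|$ is $C\sqrt{\delta/N}$-Lipschitz. Extend it from that set with the same constant. The extension has median $O(N^{-1/2})$, because $\mathbb E\|\Sigma-\Sigma_0\|^2\le1/N$. Concentration gives the second estimate.

For the third, fix signs $s_\mu$ and let $Y(w)=\frac12\sum_\mu s_\mu((w\cdot x_\mu)^2-1)^2$. We use second-order concentration, as in [15]. By Lemma 1(a), $|Y|\lesssim n$. Along great circles $Y$ is a trigonometric polynomial of degree four, so its spherical Hessian has operator norm $O(n)$.

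The covariance matrix of the unsigned summands is a bounded combination of $G_2$ and $G_4$. Hence $\operatorname{Var}Y\lesssim n^2/d^2$. As $Y$ has degree four, $\mathbb E|\nabla Y|^2\lesssim n^2/d$. Two applications of the log-Sobolev moment inequality give, for $k\ge2$,

$$\|Y-\mathbb EY\|_{L^k}\lesssim\sqrt{k/d}\,\|\nabla Y\|_{L^k}\lesssim\sqrt{k/d}\,\big(n/\sqrt d+n\sqrt{k/d}\big)\lesssim kn/d .$$

Bernstein's inequality for $N^{-1}\sum_iY(w_i)$ and a union bound over the signs now give $\sum_\mu|K_{\mu\mu}-q|\lesssim(n/d)\sqrt{n/N}$. Use (3). ∎

**Lemma 3.** For fixed $s\ge0$, $\mathbb P(\Phi(W)\ge s)\le e^{-ns+o(n)}$.

*Proof.* Let $Y=w^\top Aw$. The squared projections of $w$ on the eigenspaces of $A$ have the Dirichlet law with parameters $(r/2,r/2,d/2-r)$. Since $r=o(d)$, for fixed $0<y<1$,

$$\mathbb P(|Y|\ge y)=(1-y)^{d/2}e^{o(d)}.\tag{5}$$

The Hanson–Wright inequality also gives $\mathbb P(|Y|>y)\le C\exp(-c\min\{d^2y^2/r,\,dy\})$. Use this bound below a small constant and (5) above it. For each $\eta\in(0,1)$, the definition of $\kappa$ gives

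$$\mathbb E\exp\big((1-\eta)\,d\,Y^2/(2\kappa)\big)\le1+O(r/d).$$

Since $Nr/d=o(n)$, Markov's inequality finishes the proof. ∎

## C One neuron of the second layer

Fix a regular $W$. All estimates in this appendix are uniform in $W$.

### C.1 Splitting the preactivation

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ retains the eigenvalues above $d^{-\varepsilon/4}t/n$. This threshold is much larger than $d^{-2}$. Let $K=K'+K''$ be the corresponding split. By Lemmas 1 and 2,

$$\operatorname{tr}\Sigma'\lesssim\delta,\qquad \operatorname{rank}\Sigma'\lesssim rd^{\varepsilon/4},\qquad \operatorname{tr}K'\lesssim rt,\qquad\|K''\|_{\rm op}\lesssim td^{-\varepsilon/4}.\tag{6}$$

Accordingly $h=h'+h''$ with independent summands. Here $h'=x^\top B'x$ and $B'=\Sigma'^{1/2}g$, with $g$ standard Gaussian in the range of $\Sigma'$. Define

$$m=\mathbb E[\boldsymbol\phi\mid b,g],\qquad \zeta=\boldsymbol\phi-m,\qquad e_\mu=|K_{\mu\mu}-q|+K'_{\mu\mu}.$$

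Then

$$m_\mu=\phi_q(b+h'_\mu)+O(e_\mu),\qquad \sum_\mu e_\mu\lesssim\sqrt n\,d^{-\varepsilon/4}.\tag{7}$$

Given $(b,g)$, the variable $Y=\tau\cdot\zeta$ is a centered $\ell$-Lipschitz function of a standard Gaussian, with $\ell^2\lesssim td^{-\varepsilon/4}|\tau|^2$. The Gaussian covariance identity [16] reads $\mathbb E[YG(Y)]=\mathbb E[G'(Y)\Lambda]$ for a random variable $\Lambda$ with $|\Lambda|\le\ell^2$. By induction, conditionally on $(b,g)$,

$$\mathbb EY^{2j}\le(2j-1)!!\,\ell^{2j-2}\,\mathbb EY^2,\qquad 
\mathbb Ee^{sY^2}\le1+\frac{s\,\mathbb EY^2}{1-2s\ell^2}\quad(0\le2s\ell^2<1).\tag{8}$$

**Lemma 4.** There are weights $\varrho_\mu\ge0$ with $\sum_\mu\varrho_\mu\lesssim nd^{-\varepsilon/4}$ such that every balanced $\tau$ satisfies

$$\big|\mathbb E(\tau\cdot\zeta)^2-\gamma_0|\tau|^2\big|\le o(1)|\tau|^2+\sum_\mu\varrho_\mu\tau_\mu^2 .$$

*Proof.* Let $(X,X')$ be a centered Gaussian pair with variances $a,a'$ and covariance $c$. Gaussian interpolation gives

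$$\operatorname{Cov}\big(\phi(s+X),\phi(s'+X')\big)=c\,\phi_a'(s)\phi_{a'}'(s')+G,$$

$$G=\int_0^c(c-c')\,\mathbb E_{c'}\big[\phi''(s+X)\phi''(s'+X')\big]\,dc'.$$

Thus $\partial_cG=O(|c|)$, while $G$ and its derivatives in $s,s',a,a'$ are $O(c^2)$. Apply this to $\zeta$ given $(b,g)$.

The first term contributes $|K''^{1/2}(\tau\circ m')|^2$, where $m'_\mu=\phi'_{K''_{\mu\mu}}(b+h'_\mu)$ and $\circ$ is the entrywise product. Since $K''\tau=0$, we may subtract $\phi_q'(b)$ from every $m'_\mu$. The expectation of this term is therefore $O(t\sum_\mu e_\mu\tau_\mu^2)$.

If $h'=0$ and $K''=K_0$, the averaged $G$-term is the matrix in Lemma 1(c). It then contributes $(\gamma_0+o(1))|\tau|^2$. Put $E=K''-K_0$ and $\bar e_\mu=e_\mu+(K'_{\mu\mu})^{1/2}$. The actual averaged $G$-term differs from that matrix entrywise by at most

$$R_{\mu\nu}=C\big(|K_{0,\mu\nu}||E_{\mu\nu}|+E_{\mu\nu}^2+K_{0,\mu\nu}^2(\bar e_\mu+\bar e_\nu)\big).$$

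We have $\|E\|\lesssim n(N^{-1/2}+\delta)$ and $\sum_\mu\bar e_\mu\lesssim\sqrt n+n\sqrt\delta$. The rows of $K_0$ have squared norm $O(n/d^2)$. By (3), $\sum_{\mu,\nu}R_{\mu\nu}\lesssim n\sqrt{rt/d}$. Take $\varrho_\mu=Cte_\mu+\sum_\nu R_{\mu\nu}$ and use $t\le\sqrt n$. ∎

### C.2 Correlation with the teacher

The next lemma rules out cheaper routes to the teacher through directions other than $A$.

**Lemma 5.** Fix a test function $\rho$ and $\eta>0$. For large $d$, all $b\in\mathbb R$ and all $B\in\mathbb S$,

$$\big|\mathbb E_x\,\rho(p)\,\phi_q(b+x^\top Bx)\big|\le(\|\rho\|_\circ+\eta)|v|+\eta s,\qquad v=\frac{\langle A,B\rangle}{\sqrt r},\quad s=\frac{\|B\|}{\sqrt r}.$$

*Proof.* Since $\mathbb E\rho(p)=0$, we may subtract $\phi_q(b)$ from the second factor. Replacing $x$ by a standard Gaussian then costs $O(\|B\|/\sqrt d)=o(s)$.

Write $p=z'\cdot z''/\sqrt r$. Let $e$ be the unit vector equal to $z'/|z'|$ in the block of $z''$ and zero elsewhere. Decompose $x=x_0+\xi e$, with $\xi=e\cdot x$ standard normal and independent of $x_0$. Then

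$$p=R\xi,\qquad b+x^\top Bx=\beta+V_1\xi+V_2\xi^2,$$

where $R=|z'|/\sqrt r$, $\beta=b+x_0^\top Bx_0$, $V_1=2e^\top Bx_0$ and $V_2=e^\top Be$ depend only on $x_0$.

The block $z'$ contributes to $V_1$ a term with conditional mean $Rv$ given $R$, and with fluctuation $O(s)$ in $L^2$. Also $\mathbb E|Be|^2\le s^2$. Hence

$$\|V_1-Rv\|_{L^2}+\|V_2\|_{L^2}\lesssim s.$$

Let $c=\mathbb E_\xi[\rho(R\xi)\phi_q(\beta+V_1\xi+V_2\xi^2)]$. It vanishes at $V_1=0$, because $\rho$ is odd. Compare $\partial_{V_1}c$ with its value at $V_2=0$ and $R=q=1$, and use $\rho=\rho_\perp$. This gives

$$|c|\le\min\{\|\rho\|_\circ|V_1|,\,CV_1^2\}+C|V_1|\big(|V_2|+|R-1|+1/d\big).$$

Fix a small $\theta>0$. Splitting according to whether $|V_1-Rv|\le\theta R|v|$ yields

$$\mathbb E|c|\le(1+\theta)\|\rho\|_\circ|v|+Cs^2/\theta^2+C(|v|+s)(s+r^{-1/2}).$$

This proves the lemma with $\eta=C\theta$ when $s\le\theta^3$. When $s$ or $|v|$ exceeds $1/\theta$, boundedness suffices.

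In the remaining case $V_1$ and $V_2$ are tight, and $\|B\|\ge\theta^3\sqrt r\to\infty$. The Carbery–Wright inequality [17] gives $\sup_b\mathbb P(|b+x^\top Bx|\le M)\le C(M/\|B\|)^{1/2}$. Hence $|\beta|\to\infty$ in probability. Since $\phi'(\pm\infty)=0$, we get $\mathbb E|c|\to0$ uniformly, which suffices as $s\ge\theta^3$. ∎

### C.3 The exponential moment

**Lemma 6.** Let $\rho$ be a test function and let $\Phi_+$ satisfy $u\Phi_+\|\rho\|_\circ^2<1$. Take $\tau$ from Lemma 1(e). For regular $W$ with $\Phi(W)\le\Phi_+$,

$$\mathbb E\exp\frac{(\tau\cdot\boldsymbol\phi)^2}{2N}\le1+\frac{\gamma_0|\tau|^2+o(n)}{2N}.$$

*Proof.* Write $\tau\cdot\boldsymbol\phi=Z+Y$, with $Z=\tau\cdot m$ and $Y=\tau\cdot\zeta$. In (8) we have $\ell^2=o(N)$. Since $\tau$ is bounded, Lemma 4 gives $\mathbb EY^2=\gamma_0|\tau|^2+o(n)$.

By (6), $X=|h'|^2/(rt)$ has bounded subexponential norm. Since $\tau$ is balanced, Taylor's formula and (7) give $|Z|\le CrtX+o(\sqrt n)$. Let $\mathcal A=\{X\le rd^{\varepsilon/2}\}$. On $\mathcal A$ we have $(rtX)^2/N=o(1)X$. Also $(rt)^2=o(n)$. Therefore, for every fixed $C'$,

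$$\mathbb E\big[(e^{C'Z^2/N}-1);\mathcal A\big]=o(n/N).$$

Use $(Z+Y)^2\le(1+\eta)Y^2+(1+1/\eta)Z^2$ and (8), and let $\eta\to0$. This gives the stated bound for the expectation over $\mathcal A$.

The event $|b|>d^{10}$ contributes at most $e^{Cn-d^{20}/2}$. For $|b|\le d^{10}$, Lemma 1(d,e), Lemma 5 and (7) give

$$|Z|\le\frac n{\sqrt r}\Big((\|\rho\|_\circ+\eta)|\langle A,B'\rangle|+2\eta\|B'\|\Big)+o(\sqrt n).$$

This bound is trivial if $\|B'\|>d^{10}$. Next,

$$\frac{n^2\langle A,B'\rangle^2}{rN}\le\frac{n^2\langle A,\Sigma A\rangle}{rN}|g|^2=(u+o(1))\Phi(W)|g|^2,\qquad \frac{n^2\|B'\|^2}{rN}\lesssim|g|^2 .$$

For small $\eta$ we get $Z^2/N\le(1-c)|g|^2+o(1)$ with $c>0$. By (8), the conditional exponential moment given $(b,g)$ is at most $C\exp((1-c/2)|g|^2/2)$. Hölder's inequality bounds the contribution of $\mathcal A^c$ by

$$\exp\big(C\operatorname{rank}\Sigma'-c'rd^{\varepsilon/2}\big)=o(n/N).\qquad∎$$

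## D Free energy: proof of Claims I and II

On the training set let $Q=N^{-1}\sum_k\boldsymbol\phi_k\boldsymbol\phi_k^\top$ and $\alpha=(Q+\sigma^2)^{-1}y$. After the readout is integrated out, the hidden weights have posterior density $\mathcal L/\mathbb E\mathcal L$ relative to the prior, where

$$\mathcal L=\det(Q+\sigma^2)^{-1/2}e^{-y\cdot\alpha/2}\le\sigma^{-n}.$$

The marginal likelihood is $(2\pi)^{-n/2}\,\mathbb E\mathcal L$. In this appendix all kernels are restricted to the training set.

### D.1 The determinant

**Lemma 7.** For all $\eta,T>0$ and large $d$,

$$\mathbb P\big(|\log\det(Q+\sigma^2)-n\log\gamma|>\eta n\big)\le e^{-Tn}.$$

*Proof.* Condition on a regular $W$. Replacing one neuron changes the log determinant by $O(n/N)$. By McDiarmid's inequality, a deviation $\eta n/2$ from its mean has probability at most $2e^{-c\eta^2N}$.

On positive semidefinite matrices, $\log\det(\cdot+\sigma^2)$ is Lipschitz in the trace norm. Since $\mathbb E\|Q-\Psi\|^2\lesssim n^2/N=o(n)$, we may replace $Q$ by $\Psi$ at cost $o(n)$. Couple $B$ under $\Sigma$ and $\Sigma_0$ through their square roots. This bounds the trace norm of $\Psi-\Psi_0$ by

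$$Cn\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\lesssim nd\,\|\Sigma-\Sigma_0\|=o(n).$$

Finally use Lemma 1(c), eigenvalue interlacing and $d^2\log n=o(n)$. ∎

### D.2 Lower bound

Fix $\Phi>0$ and $f=\text{affine}+\sum_ja_j\phi_1(v_j\,\cdot+b_j)$ with all $a_jv_j\ne0$. We plant droplets in both layers.

*First layer.* Condition $M=\lceil2\kappa\Phi n/(dy_*^2)\rceil$ specified neurons on $|w_i^\top Aw_i|\ge y_*$. By (5), this event has probability $e^{-n\Phi+o(n)}$, and under it $\Phi(W)\to\Phi$ in probability.

By (4), the conditional mean of $\Sigma A$ is a multiple of $A$. Its squared norm is of order $M^2/(rN^2)$. The variance of $\Sigma A$ is $O((M+Nr/d^2)/N^2)$, which is of smaller order. So $\Sigma A$ is asymptotically parallel to $A$.

Given $W$, the overlap $v=\langle A,B\rangle/\sqrt r$ of a second-layer neuron is centered Gaussian with variance

$$\lambda=(u\Phi+o(1))N/n^2.$$

Moreover $\mathbb E[h\mid v]=v\tilde p$, where $|\tilde p-p|=o(\sqrt n)$ by Lemma 1(a). In particular $K\succeq\lambda\tilde p\tilde p^\top$.

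The conditioned $w_i$ remain rotation invariant within each eigenspace of $A$. By Lemma 1(b), every $w_i\cdot x_\mu$ is therefore subgaussian with variance proxy $O(\log d)$. With conditional probability tending to one, all entries of $K-K_0$ are bounded in absolute value by $\iota=(\log d)^C(N^{-1/2}+\delta)$. By (3), both $n\iota^2$ and $n\iota\log d/d$ tend to zero.

Let $j$ be the diagonal of $K-K_0$, so that $|j|=o(1)$. An entrywise Taylor expansion, with the remainder bounded by row sums, gives

$$\Psi=\Psi_0+c_1(K-K_0)+c'(j\mathbf1^\top+\mathbf1j^\top)+o(1)$$

in operator norm, for a bounded scalar $c'$. Lemma 1(c) now yields

$$\Psi\succeq\tfrac12c_0\mathbf{11}^\top+c_1\lambda\tilde p\tilde p^\top+(\gamma_0-o(1))I.\tag{9}$$

*Second layer.* Put $s_j=|a_j|\sqrt{u\Phi}/|v_j|$. For each $j$, condition a separate group of $M_j=\lceil s_jN/n\rceil$ neurons on $(v,b)$ lying within $1/\log d$ of $(v_j,b_j)$. This has probability

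$$\exp\Big(-n\sum_j\frac{s_jv_j^2}{2u\Phi}+o(n)\Big).$$

The conditional variances of the $h_\mu$ differ from $1$ by $o(1)$ on average over $\mu$, and $M_j\to\infty$. Hence the average activation vector of group $j$ is $\phi_1(v_jp+b_j)+o(\sqrt n)$ in probability.

Use the formula

$$y\cdot\alpha=\min_a\Big\{N|a|^2+\sigma^{-2}\Big|y-\sum_ka_k\boldsymbol\phi_k\Big|^2\Big\},$$

and give each neuron of group $j$ the readout $a_j/M_j$. Let $Q_b$ be the kernel of the unconditioned neurons, and let $y'=y-\sum_ja_j\phi_1(v_jp+b_j)$. Then

$$y\cdot\alpha\le n\sum_j\frac{a_j^2}{s_j}+y'^\top(Q_b+\sigma^2)^{-1}y'+o(n).$$

For $\alpha'=(\mathbb EQ_b+\sigma^2)^{-1}y'$ we have

$$\mathbb E|(Q_b-\mathbb EQ_b)\alpha'|^2\lesssim(n/N)\,\alpha'^\top\Psi\alpha'=o(n).$$

We may therefore replace $Q_b$ by $\mathbb EQ_b=(1-o(1))\Psi$, at cost $o(n)$ in probability. Since $n\lambda\to\infty$, the two rank-one terms in (9) absorb the affine part of $f$ at cost $o(n)$. The last quadratic form is thus at most $n\|F-f\|^2/\gamma+o(n)$.

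The planted event has probability $e^{-O(n)}$, so the exceptional event of Lemma 7 is negligible within it. Adding the costs gives

$$\Phi+\frac{\|F-f\|^2}{2\gamma}+\frac{\sum_j|a_jv_j|}{\sqrt{u\Phi}}$$

per sample. Optimizing with (2) yields

$$\mathbb E\mathcal L\ge\gamma^{-n/2}\exp\big(-n\min\mathcal S-o(n)\big).\tag{10}$$

### D.3 Upper bound

By (10) and $\mathcal L\le\sigma^{-n}$, we can fix $T$ so large that events of prior probability $O(e^{-Tn/2})$ have vanishing posterior probability. Let $\mathcal G$ be the event that $W$ is regular, $\Phi(W)\le T$, and the log determinant is $n\log\gamma+o(n)$. By Lemmas 2, 3 and 7, its posterior probability tends to one.

For any training vector $\tau$, put $\mathcal R=(\alpha-\tau)^\top(Q+\sigma^2)(\alpha-\tau)\ge0$. Then

$$-y\cdot\alpha+\mathcal R=-2\tau\cdot y+\sigma^2|\tau|^2+\frac1N\sum_k(\tau\cdot\boldsymbol\phi_k)^2 .$$

Take an interval $I=[\Phi_-,\Phi_+]$ and a test function $\rho$ with $u\Phi_+\|\rho\|_\circ^2<1$. Take $\tau$ from Lemma 1(e). Integrating over the second layer by Lemma 6, and then over the first by Lemma 3, gives

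$$\mathbb E\big[\mathcal Le^{\mathcal R/2};\ \mathcal G,\ \Phi(W)\in I\big]\le\gamma^{-n/2}\exp\big(-n[\Phi_-+\mathcal D(\rho)]+o(n)\big).\tag{11}$$

The problem defining $\rho_s$ is invariant under $\rho(\xi)\mapsto-\rho(-\xi)$, so $\rho_s$ is odd. Shrink it slightly and approximate it in $L^2$ by test functions. This brings $\mathcal D(\rho)$ arbitrarily close to $\mathcal E(u\Phi_+)$.

The function $\mathcal E$ is continuous, by Appendix F. Cover $[0,T]$ by finitely many short intervals and compare (11) with (10). This proves Claims I and II. ∎

## E Predictions: proof of Claim III

Fix a small $\eta>0$. Choose a test function $\rho$ with $\|\rho-\rho_*\|\le\eta$, and a neighborhood $I$ of $\Phi_*$ in $[0,\infty)$, such that (11) applies and $\Phi_-+\mathcal D(\rho)\ge\min\mathcal S-\eta$. By Claim II, (10), (11) and Markov's inequality,

$$\mathcal R\le4\eta n\tag{12}$$

with posterior probability tending to one. On the training set $y-\hat f=\sigma^2\alpha$. Letting $\eta\to0$ gives the limit of the training error.

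On all $2n$ inputs, $\hat f=\sum_ka_k(m_k+\zeta_k)$, where now $a_k=\alpha\cdot\boldsymbol\phi_k/N$ is the mean readout. By (12),

$$N|a|^2\lesssim n,\qquad N\sum_k\big(a_k-\tau\cdot\boldsymbol\phi_k/N\big)^2\le4\eta n.\tag{13}$$

Given a regular $W$, let $J$ be the set of indices with $\varrho_\mu\le d^{-\varepsilon/8}$ and $e_\mu\le d^{-\varepsilon/8}/\sqrt n$. It omits $o(n)$ indices. Let $\Pi$ be the orthogonal projection on balanced vectors supported in $J$. The further events used below fail with prior probability at most $e^{-Tn}$, so they hold with high posterior probability.

*The residuals only memorize.* Let $\hat\Gamma=N^{-1}\sum_k\zeta_k\zeta_k^\top$. Consider vectors $\tau'=c\tau/\sqrt n+\tau''$, with $\tau''$ in the range of $\Pi$ and $c^2+|\tau''|^2=1$. By (8) and Bernstein's inequality, a fixed deviation of $\tau'^\top\hat\Gamma\tau'$ from its mean has probability $\exp(-\Omega(nd^{\varepsilon/4}))$. A net of size $9^{2n+1}$ and Lemma 4 give, uniformly,

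$$\tau'^\top\hat\Gamma\tau'=\gamma_0|\tau'|^2+o(1).$$

By polarization,

$$\|\Pi\hat\Gamma\Pi\|_{\rm op}\lesssim1,\qquad \tau^\top\hat\Gamma\tau\lesssim n,\qquad |\Pi(\hat\Gamma\tau-\gamma_0\tau)|=o(\sqrt n).$$

Let $Z_k=\tau\cdot m_k$. The middle bound and (13) give $\sum_kZ_k^2/N\lesssim n$. Conditionally on all $(b_k,g_k)$, Gaussian concentration and another net give

$$\Big|\frac1N\sum_kZ_k\zeta_k\Big|^2\lesssim\frac{ntd^{-\varepsilon/4}}{N^2}\sum_kZ_k^2=o(n).$$

Since $\tau\cdot\boldsymbol\phi_k=Z_k+\tau\cdot\zeta_k$, these estimates and (13) imply

$$\Big|\Pi\Big(\sum_ka_k\zeta_k-\gamma_0\tau\Big)\Big|\lesssim\sqrt{\eta n}.\tag{14}$$

*The conditional means have low complexity.* Call neuron $k$ *active* if $(h'_{k\mu})^2>d^{-\varepsilon/16}/\sqrt n$ for some $\mu\in J$. This has probability at most $4n\exp(-d^{\varepsilon/16}/2)$. Also, $\|B_k'\|^2/\delta$ has bounded subexponential norm. An exponential Markov bound therefore gives $\sum_{\rm active}\|B'_k\|^2\lesssim n\delta$. By (13), $\sum_{\rm active}|a_k|\|B'_k\|\lesssim\sqrt r$.

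We may assume that all $|b_k|\le d^{10}$. The function

$$f_c(x)=\sum_{\rm active}a_k\big(\phi_q(b_k+x^\top B_k'x)-\phi_q(b_k)\big)$$

then lies in $C\sqrt r$ times the symmetric convex hull of $\mathcal H$.

On $J$, the error in (7) has Euclidean norm $o(1)$. For an inactive neuron, Taylor's formula places $m_k$ within $o(1)$ of $\mathcal P$ on $J$. Since $\sum_k|a_k|\lesssim\sqrt n$, we get $|\Pi(\sum_ka_km_k-f_c)|=o(\sqrt n)$. Together with (14), this gives $\pi\in\mathcal P$ such that

$$\sum_{\mu\in J}\big(\hat f(x_\mu)-f_c(x_\mu)-\pi(x_\mu)-\gamma_0\tau_\mu\big)^2\lesssim\eta n.\tag{15}$$

Lemma 1(a) and Cauchy–Schwarz show that the lower bounds in that lemma survive the deletion of $o(n)$ inputs. Restricting (15) to training inputs therefore gives $\|\pi\|\lesssim\sqrt r$.

*Transfer to the test set.* On the training set $\hat f=y-\sigma^2\alpha$. By (12) and (15), the training average of

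$$\min\{|f_c+\pi-F(p)+\gamma\rho(p)|,\,1\}$$

is $O(\sqrt\eta)$. The function $f_c+\pi$ belongs to a deterministic class whose Rademacher complexity is $o(1)$, by Lemma 1. Symmetrization and contraction show that the test average is also $O(\sqrt\eta)$, with probability tending to one.

On test inputs $\tau_\mu=0$, so (15) lets us replace $f_c+\pi$ by $\hat f$ there. The test inputs are independent of the posterior, and the law of $p$ converges in total variation to that of $\xi$. Taking expectations and letting $\eta\to0$ proves Claim III. ∎

## F Minimizing the action: proof of Claim IV

Let $\mathcal C=\{\rho=\rho_\perp:\|\rho\|_\circ\le1\}$, a closed convex set. Then $\gamma\rho_s$ is the projection of $F_\perp$ on $\gamma s^{-1/2}\mathcal C$. Put

$$f_s=F_\perp-\gamma\rho_s,\qquad X=\langle F,f_s\rangle,\qquad Y=\|f_s\|^2.$$

The squared distance to a closed convex set is continuously differentiable. Hence

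$$\mathcal E(s)=\frac{\|F_\perp\|^2-Y}{2\gamma},\qquad \mathcal E'(s)=-\frac{X-Y}{2\gamma s}.\tag{16}$$

Translates and dilates of a bounded nonconstant function span a dense subspace of $L^2(\xi)$ [18]. So $\|F_\perp\|_\circ>0$, and (2) gives $\min\mathcal S\to0$ as $u\to\infty$. Since $\mathcal E(s)\ge\gamma\|\rho_s\|^2/2$, item 4 follows.

The function $\mathcal E$ is constant on $[0,s_0]$, where $s_0=\gamma^2/\|F_\perp\|_\circ^2$. Any positive minimizer of $\mathcal S$ thus exceeds $s_0/u$, and zero is the only minimizer for small $u$.

In (2) the affine part of $f$ is free. Suppose $\langle F,f_\perp\rangle>0$, and rescale $f_\perp$ by $c>0$. The result has value below $\mathcal E(0)$ exactly when

$$c^{1/3}\Big(\langle F,f_\perp\rangle-\frac c2\|f_\perp\|^2\Big)>3\gamma\Big(\frac{\|f\|_{\mathcal B}^2}{4u}\Big)^{1/3}.$$

The left side is largest at $c=\langle F,f_\perp\rangle/(2\|f_\perp\|^2)$. Substituting shows that $\min\mathcal S<\mathcal E(0)$ if and only if $u>u_c$. The preceding paragraphs give $0<u_c<\infty$. A positive minimizer at some $u<u_c$ would give a strict improvement at a slightly larger $u$, which is impossible. This proves item 1.

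The function $\min\mathcal S=\min_s\{s/u+\mathcal E(s)\}$ is concave in $1/u$, and each minimizing $s$ is a supergradient. It is therefore continuous, and the minimizer is unique outside a countable set of $u$.

At a positive minimizer $\Phi_*$, stationarity and (16) give

$$X-Y=2\gamma\Phi_*,\qquad 2Y-X=Y-2\gamma\Phi_*=2\gamma\big(\mathcal E(0)-\min\mathcal S\big)\ge0.\tag{17}$$

The reduction of the error is therefore

$$\|F_\perp\|^2-\gamma^2\|\rho_*\|^2=2X-Y=6\gamma\Phi_*+2\gamma\big(\mathcal E(0)-\min\mathcal S\big).$$

For $u_c<u\le2u_c$, the first term on the right is at least $3\gamma s_0/u_c$. For $u\ge2u_c$, the second term is at least its positive value at $2u_c$. Rescaling $s$ by $\gamma^2$ shows that the possible $f_*$ depend on $u$ and $\sigma$ only through $u/\gamma^3$. So the lower bound does not depend on $\sigma$, which proves item 2.

Finally, as $u\downarrow u_c$, (17) gives $2Y-X\to0$, while $X\ge Y\ge2\gamma s_0/u$. Hence $Y/X\to1/2$, which is item 3. ∎
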